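# A Sharp Threshold on the Number of Levels for Min–Max Quantized Decentralized Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Malcom-PSGD algorithm of Campbell, Liu, Woldemariam and Scaglione, each of $n$ nodes rounds a $d$-dimensional residual, with dither, to $L$ levels between its smallest and largest entry. The analysis then shrinks the message by $1+d/L^2$, which slows consensus by a factor of that order. We ask how many levels are needed without shrinkage. With subtractive dither and consensus step size $\gamma\in(0,1)$, the number that guarantees consensus on every network is
$$\Big(\frac{4}{\sqrt{2\pi e}}+o(1)\Big)\frac{\gamma}{1-\gamma}\,\ln\ln\min\{n,\ln d\}.$$
Above this threshold, consensus is reached at nearly the unquantized rate, whatever the spectral gap. Below it, some network diverges exponentially with probability one, even if all nodes start with the same model. Twice as many levels suffice for ordinary stochastic rounding. We also find the exact high-dimensional threshold of each individual network and obtain improved bounds for non-convex learning.

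## 1 Introduction

Decentralized learning algorithms often transmit a quantized residual, the difference between a local model and its last public copy. A common quantizer spreads a uniform grid between the extreme entries of that residual. This rule needs no tuning, but it closes a feedback loop. Rounding errors enter later residuals, widen their range, and so enlarge later errors. One extreme coordinate coarsens the grid for all the others.

Malcom-PSGD [1] uses this quantizer. To fit the theory of contractive compressors, it divides each message by $\tau=1+d/L^2$, which exceeds $10^4$ in the experiments of [1]. We determine when the loop is stable without this factor.

**Related Work.** Let $\delta$ be the spectral gap of the network. The aggregation rule of [1] comes from Choco-SGD [2], whose bound on the squared consensus error scales as $\tau^2/\delta^4$. The recent CED-EF method [3] attains linear speedup after order $n^3\tau^4/\delta^4$ iterations. The methods of [4, 5] accept unshrunk compressors of bounded relative variance, which for this quantizer requires $L\gtrsim\sqrt d$.

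Other schemes set the range by a schedule or a zooming rule. The guarantee of [6] uses order $\sqrt n/\delta$ levels, and Moniqua [7] uses order $(\log n)/\delta$. Constant alphabets are possible with a reduced consensus gain [7, 8]. Other compressors achieve constant variance with $O(1)$ bits per coordinate [9], so our threshold concerns the min–max quantizer and is not an information-theoretic limit.

**The Gap.** These results give sufficient conditions that are polynomial in $d$, $n$ or $1/\delta$, or else they slow the consensus step. They do not show whether the min–max loop can be unstable with many levels, or which parameters decide its stability.

**Our Contributions.**

- For each network, we identify the critical number of levels in high dimension as the Perron root of an explicit matrix (Theorem 1).
- We prove that $O(\ln\ln\min\{n,\ln d\})$ levels suffice on all networks at a constant consensus step size (Theorem 2). For learning with bounded gradients, this replaces the product $\tau^2/\delta^4$ by the sum $\delta^{-2}+\tau\ln^3(n/\delta)$ (Theorem 3).
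- We prove a converse with the same leading constant (Theorem 4).

The convergence results cover both stochastic rounding and subtractive dither. The divergence results are proved for subtractive dither only.

## 2 The Learning Problem

As in [1], a network of $n\ge2$ nodes minimizes
$$\mathcal F(x)=F(x)+\mu\|x\|_1,\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad x\in\mathbb R^d,$$
where $d\geq 2$ and $\mu\ge0$.

**Assumption 1 (The mixing matrix).** The matrix $W$ is symmetric, nonnegative and doubly stochastic. Its eigenvalues, ordered by magnitude, satisfy $\delta:=1-|\lambda_2|>0$.

For a consensus step size $\gamma\in(0,1]$, put
$$B=\gamma(W-I),\qquad A=I+B,\qquad \Pi=\mathbf 1\mathbf 1^\top/n.$$
Then $\|A-\Pi\|_2\le1-\gamma\delta$. The local models $x_i^t$ are the rows of $X^t\in\mathbb R^{n\times d}$. Their average is $\bar x^t$, and $\bar X^t=\Pi X^t$.

## 3 The Decentralized Algorithm

We study Malcom-PSGD with the factor $1/\tau$ removed. Starting from a deterministic $X^0$ and from $y_i^{-1}=0$, node $i$ draws a stochastic gradient $g_i^t$ at $x_i^t$ and computes
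$$
\begin{aligned}
z_i^t&=\operatorname{prox}_{\eta\mu\|\cdot\|_1}(x_i^t-\eta g_i^t),\\
y_i^t&=y_i^{t-1}+Q(p_i^t),\qquad p_i^t=z_i^t-y_i^{t-1},\\
x_i^{t+1}&=z_i^t+\gamma\sum_jw_{ij}(y_j^t-y_i^t).
\end{aligned}\tag{1}
$$
We call the case $\eta=0$ *averaging*. In that case $\bar X^t=\bar X^0$ for all $t$.

**Residual Quantization.** Given $p\in\mathbb R^d$, let $\Delta=(\max p-\min p)/L$. The node sends the two extreme values, treated as exact reals, and the indices
$$\ell_c=\lfloor (p_c-\min p)/\Delta+u_c\rfloor\in\{0,\dots,L\}.$$
The dithers $u_c$ are fresh, independent and uniform on $[0,1)$. Following [1], we call $L$ the number of levels. If $\Delta=0$, then $Q(p)=p$. The same message can be decoded in two ways.

- *Stochastic rounding*, as in [1], uses $Q(p)_c=\min p+\Delta\ell_c$. For this decoder set $b=2$.
- *Subtractive dither* uses a shared seed and $Q(p)_c=\min p+\Delta(\ell_c-u_c+\frac12)$. For this decoder set $b=1$.

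Let $\Delta_i^t$ be the grid spacing of node $i$ in round $t$, and let $E^t$ have rows $Q(p_i^t)-p_i^t$. The following facts are classical [10].

**Lemma 1.** *Given everything that precedes the dithers of round $t$, the entries of $E^t$ are independent and centered, with $|E^t_{ic}|\le b\Delta_i^t/2$. With subtractive dither, $E^t_{ic}=\Delta_i^tU^t_{ic}$, where the $U^t_{ic}$ are i.i.d. uniform on $[-\frac12,\frac12]$ and independent of the past.*

See Appendix A.1.

**The Cost of Shrinkage.** Suppose the factor $1/\tau$ is kept during averaging. Along an eigenvector of $B$ with eigenvalue $\lambda$, the means obey $y'=y+(x-y)/\tau$ and $x'=x+\lambda y'$. This map has determinant $1-1/\tau$. Its spectral radius is therefore at least $\sqrt{1-1/\tau}$, for every network and every $\gamma$.

**Error Propagation.** In (1), an error made $k$ rounds ago enters the present residual through
$$H_1=B-I,\qquad H_k=B^2A^{k-2}\quad(k\ge2).$$
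We write $|H_k|$ for the entrywise absolute value.

## 4 Convergence Analysis

We begin with a fixed network. Let $\Lambda$ be the spectral radius of $\sum_{k\ge1}|H_k|$. We say that averaging *diverges* if
$$\liminf_{t\to\infty}\frac1t\ln\|X^t-\bar X^t\|_F>0\quad\text{almost surely}$$
for every $X^0$ none of whose rows is a constant vector. The rows of $X^0$ may all be equal.

**Theorem 1.** *Let Assumption 1 hold and $\gamma\in(0,1]$.*

*(i) If $L>b\Lambda$, averaging converges exponentially for every $d$, every $X^0$ and every realization of the dither.*

*(ii) If $L<\Lambda$, averaging with subtractive dither diverges for all sufficiently large $d$.*

The proof is in Appendix A.6. The same type of spectral radius governs robust stability against adversarial bounded perturbations [11]. Part (ii) shows that random errors attain this worst case, because in high dimension some coordinate imitates the adversary.

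For the uniform results, fix $\gamma\in(0,1)$. The constants $C,C_0,C_1$ depend only on $\gamma$, and $C$ may change from line to line. Define
$$M=\max\{16,\min\{n,\ln d\}\},\qquad \kappa=\frac{4}{\sqrt{2\pi e}}\,\frac{\gamma}{1-\gamma},$$
$$\theta=\min\Big\{1,\frac{\ln(e/\delta)}{2\ln M}\Big\},\qquad \omega=\frac{\theta\gamma\delta}{2}.$$

**Theorem 2.** *There is a constant $C_0$ such that, under Assumption 1 and for*
$$L\ge L_0:=b\kappa\ln\ln M+C_0,$$
*averaging satisfies*
$$\mathbb E\|X^t-\bar X^t\|_F^2\le C\,nd\,e^{-2\omega t}\|X^0\|_F^2 .$$
*In particular, $X^t\to\bar X^0$ almost surely.*

The proof is in Appendix A.3.

**Remark.** The exponent $\omega$ has the unquantized order $\gamma\delta$ whenever $\delta\le M^{-a}$ for a fixed $a>0$, as on rings and planar grids. On any network, the loss is at most a factor $4\ln M$.

**Remark.** A unit consensus step is covered if all $w_{ii}\ge a>0$. Write $W=I+\gamma(W'-I)$ with $\gamma=1-a/2$, and apply the theorem to $W'$.

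We now turn to learning.

**Assumption 2.** Each $F_i$ has a $K$-Lipschitz gradient, and $\mathcal F_0:=\mathcal F(0)-\inf\mathcal F<\infty$. Given the past, the $g_i^t$ are independent and unbiased, with variance at most $\sigma^2$. Moreover, $\mathbb E\|g_i^t\|^2\le G^2$ and $\|g_i^t\|_\infty\le G_\infty$.

The entrywise bound is the one used in [7]. For $\mu>0$ we measure stationarity as in [12], through the Moreau envelope $\mathcal M(x)=\min_y\{\mathcal F(y)+K\|y-x\|^2\}$. Put
$$G_\mu=G+\mu\sqrt d,\qquad \Xi=\frac{G_\mu^2}{\delta^2}+\frac{d\,(G_\infty+\mu)^2}{L^2}\ln^3\frac n\delta .$$

**Theorem 3.** *Let Assumptions 1–2 hold, with $X^0=0$, $L\ge2L_0$ and $0<\eta\le1/K$. Then*
$$\frac1n\mathbb E\|X^t-\bar X^t\|_F^2\le C\eta^2\Xi\quad\text{for all }t,$$
*and*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla\mathcal M(\bar x^t)\|^2\le\frac{4\mathcal F_0}{\eta T}+CK\eta G_\mu\sqrt\Xi+CK^2\eta^2\Xi .$$
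*If $\mu=0$, then also*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\bar x^t)\|^2\le\frac{2\mathcal F_0}{\eta T}+\frac{K\eta\sigma^2}{n}+CK^2\eta^2\Xi .$$

The proof is in Appendix A.4. Tuning $\eta$ gives the rate $O(1/\sqrt T)$ in general, and the asymptotic rate $O(1/\sqrt{nT})$ when $\mu=0$.

**Remark.** If $G_\infty=O(G)$, then $\Xi=O\big(G_\mu^2(\delta^{-2}+\tau\ln^3(n/\delta))\big)$. The corresponding quantity in [1, 2] is $G_\mu^2\tau^2/\delta^4$. For $\mu=0$, linear speedup begins after $\tilde O(n^3(\delta^{-4}+\tau^2))$ iterations. For the same quantizer, [3] gives $O(n^3\tau^4/\delta^4)$, although without assuming bounded gradients.

## 5 Communication Bit Rate Analysis

Both the iterated logarithms and the constant $\kappa$ in Theorem 2 are necessary.

**Theorem 4.** *There is a constant $C_1$ such that, for all $n$, $d$ and*
$$1\le L\le\kappa(\ln\ln M-\ln\ln\ln M)-C_1,$$
*averaging with subtractive dither diverges on some $n$-node network satisfying Assumption 1.*

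The proof is in Appendix A.7. Let $L^*(n,d)$ be the least integer such that every $L\ge L^*$ gives almost sure consensus in averaging, for all networks and all $X^0$. Theorems 2 and 4 give our main conclusion.

**Corollary 1.** *With subtractive dither, as $\min\{n,d\}\to\infty$,*
$$L^*(n,d)=(\kappa+o(1))\ln\ln\min\{n,\ln d\}.$$
*With stochastic rounding, $L^*(n,d)\le(2\kappa+o(1))\ln\ln\min\{n,\ln d\}$.*

A fixed-length code for the indices therefore needs only $\log_2\ln\ln M+O(1)$ bits per coordinate. No model for the distribution of the residuals is assumed.

Each logarithm has its own source. On a tree-like network, errors of age $k$ have total weight about $\kappa/k$, so the last $h$ rounds contribute $\kappa\ln h$. This contribution involves exponentially many nodes in $h$, which limits $h$ to about $\ln n$. Their errors must also line up in one coordinate. Among $d$ coordinates, only about $\ln d$ independent errors can be expected to do so, which limits $h$ to about $\ln\ln d$.

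## 6 A Worked Example

At practical sizes the additive constant in Theorem 2 matters, and Theorem 1 is the better design rule. Consider the fully connected network $W=\Pi$ used in [1]. Here $H_1=-I-\gamma(I-\Pi)$ and $H_k=\gamma^2(1-\gamma)^{k-2}(I-\Pi)$ for $k\geq2$. Summing absolute values along a row gives
$$\Lambda=1+4\gamma(1-1/n).$$
For $n=10$ and $\gamma=1$, we get $\Lambda=4.6$. With subtractive dither, $L=5$ converges in every dimension, while $L=4$ diverges in high dimension. With stochastic rounding, $L=10$ suffices at $\gamma=1$. The value $L=8$ used in [1] suffices whenever $\gamma<5/6$.

## 7 Conclusion

Min–max quantized residuals need neither shrinkage nor a small consensus step. A number of levels that grows doubly logarithmically in the network size, or triply logarithmically in the dimension, stabilizes every network. For subtractive dither, this requirement is exact to first order. We have not proved a converse for stochastic rounding. Its errors vanish on grid points, so our alignment argument does not apply to it.

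## A Appendix

### A.1 Proof of Lemma 1

Let $a=(p_c-\min p)/\Delta$, and write $\{\cdot\}$ for the fractional part. The index $\lfloor a+u_c\rfloor$ equals $\lfloor a\rfloor+1$ with probability $\{a\}$, and equals $\lfloor a\rfloor$ otherwise. It therefore has mean $a$ and lies within $1$ of $a$.

The subtractive error is $\Delta(\frac12-\{a+u_c\})$, and $\{a+u_c\}$ is uniform for every $a$. If $\Delta=0$, take $U=\frac12-u_c$. Independence follows from that of the dithers. ∎

### A.2 Matrix Representation and Useful Lemmas

Let $V^0=Z^0$ and $V^t=Z^t-X^t$ for $t\ge1$. By (1), $Y^t=Z^t+E^t$ and $X^{t+1}=AZ^t+BE^t$. Hence, for $t\ge1$,
$$X^t-\bar X^t=\sum_{k=1}^t(A^k-\Pi)V^{t-k}+\sum_{k=1}^tBA^{k-1}E^{t-k}.\tag{2}$$
The residual matrix satisfies $P^0=V^0$ and $P^t=V^t+BZ^{t-1}+(B-I)E^{t-1}$. Expanding $Z^{t-1}$ gives
$$P^t=R^t+\sum_{k=1}^tH_kE^{t-k},\qquad R^t=V^t+\sum_{k=1}^tBA^{k-1}V^{t-k}.\tag{3}$$
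In averaging, $R^0=X^0$ and $R^t=BA^{t-1}X^0$ for $t\geq1$.

For the rest of this subsection, $\gamma<1$. The eigenvalues $\lambda$ of $A$ lie in $[1-2\gamma,1]$, where $(1-\lambda)|\lambda|^{(k-1)/2}\le C/k$. Those other than $1$ also satisfy $|\lambda|\le1-\gamma\delta$. Thus
$$\|BA^{k-1}\|_2\le\frac Ck\,e^{-\gamma\delta k/2}.\tag{4}$$

**Lemma 2 (Recent errors).** *For $k\ge2$, we have $H_k=\sum_{j=0}^kc_k(j)W^j$, with coefficients independent of $W$ that satisfy*
$$\bar c_k:=\sum_j|c_k(j)|=\frac\kappa k+O(k^{-3/2}).$$

*Proof.* Write $A^k=\sum_j\pi_k(j)W^j$, where $\pi_k$ is the Binomial$(k,\gamma)$ mass function. We have $H_k=\gamma^2\partial_\gamma^2A^k/(k(k-1))$. Set $\varsigma^2=k\gamma(1-\gamma)$ and $\zeta=(j-k\gamma)/\varsigma$. Differentiating $\pi_k(j)$ twice gives
$$c_k(j)=\frac{\gamma}{(1-\gamma)(k-1)}\,\pi_k(j)\Big(\zeta^2-1-\frac{(1-2\gamma)\zeta}{\varsigma}\Big).$$
Under $\pi_k$ we have $\mathbb E\zeta^2=1$. So the last term in the bracket has mean absolute value $O(k^{-1/2})$, and $\mathbb E|\zeta^2-1|=2\,\mathbb E(1-\zeta^2)_+$. The function $(1-x^2)_+$ has bounded variation. The Berry–Esseen theorem therefore gives
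$$\mathbb E|\zeta^2-1|=2\int_{-1}^1(1-x^2)\frac{e^{-x^2/2}}{\sqrt{2\pi}}\,dx+O(k^{-1/2})=\frac4{\sqrt{2\pi e}}+O(k^{-1/2}).\qquad∎$$

For $m\ge16$, define a norm on $\mathbb R^n$ by
$$\|f\|_{(m)}=\max\{\|f\|_\infty,\ \|f\|_2/m\}.$$
We use the same symbol for the induced operator norm. Doubly stochastic matrices are contractions in this norm. Its dual is the $\ell_1+\ell_2$ norm used in [13] to describe the tails of random sums.

The next lemma is a discrete-time relative of the analyticity bound in [14]. Its proof uses an entropy–variance trade-off of the kind found in [15].

**Lemma 3 (Old errors).** *For $k\ge1$ and $m\ge16$, we have $\|BA^{k-1}\|_{(m)}\le C\sqrt{\ln m}/k$.*

*Proof.* Let $\|f\|_{(m)}\le1$. The $\ell_2$ part of the norm is bounded by (4). Fix a node $i$. It remains to bound $D=(BA^{k-1}f)_i$.

Squares and square roots of vectors are taken entrywise. Since $A_{xx}\ge1-\gamma$, every vector $\psi$ satisfies
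$$(A\psi^2)_x-(A\psi)_x^2=\frac12\sum_{y,z}A_{xy}A_{xz}(\psi_y-\psi_z)^2\ge(1-\gamma)\sum_yA_{xy}(\psi_y-\psi_x)^2.\tag{5}$$
Let $e_i$ be the $i$-th basis vector. Set $\nu^t=A^t(e_i+m^{-2}\mathbf 1)$ and $f^t=A^{k-t}f$. Fix $0\le t<k$, and abbreviate $\nu=\nu^t$, $\nu'=\nu^{t+1}$ and $\psi=f^{t+1}$. By symmetry and $\mathbf 1^\top B=0$,
$$D=\langle\nu,B\psi\rangle=-\frac12\sum_{x,y}A_{xy}(\nu_x-\nu_y)(\psi_x-\psi_y).$$
Factor $\nu_x-\nu_y$ as a difference of squares, and use $(\sqrt{\nu_x}+\sqrt{\nu_y})^2\le2(\nu_x+\nu_y)$. Cauchy–Schwarz then gives $D^2\le I_tJ_t$, where
$$I_t=\sum_{x,y}A_{xy}(\sqrt{\nu_x}-\sqrt{\nu_y})^2,\qquad J_t=\sum_{x,y}\nu_xA_{xy}(\psi_x-\psi_y)^2.$$

By (5), $(1-\gamma)J_t\le\langle\nu^{t+1},(f^{t+1})^2\rangle-\langle\nu^t,(f^t)^2\rangle$. Summing over $t$,
$$(1-\gamma)\sum_{t<k}J_t\le\langle\nu^k,f^2\rangle\le\|f\|_\infty^2+m^{-2}\|f\|_2^2\le2.$$

Next let $\Phi_t=\sum_x\nu_x^t\ln(m^2\nu_x^t)$. We have $\Phi_t\ge0$ because $\nu_x^t\ge m^{-2}$, and $\Phi_0=(1+m^{-2})\ln(1+m^2)\le3\ln m$. The inequality $a\ln(a/a')-a+a'\ge(\sqrt a-\sqrt{a'})^2$ gives
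$$\Phi_t-\Phi_{t+1}=\sum_{x,y}A_{xy}\Big(\nu_y\ln\frac{\nu_y}{\nu'_x}-\nu_y+\nu'_x\Big)\ge\sum_{x,y}A_{xy}\big(\sqrt{\nu_y}-\sqrt{\nu'_x}\big)^2.$$
For each $x$, the last sum over $y$ is at least the variance of $\sqrt\nu$ under row $x$ of $A$. So (5) gives $\Phi_t-\Phi_{t+1}\ge(1-\gamma)I_t$, and hence $(1-\gamma)\sum_{t<k}I_t\le3\ln m$. Finally,
$$k|D|\le\sum_{t<k}\sqrt{I_tJ_t}\le\frac{\sqrt{6\ln m}}{1-\gamma}.\qquad∎$$

**Lemma 4 (Total gain).** $\displaystyle\sum_{k\ge1}e^{\omega k}\|H_k\|_{(M)}\le\kappa\ln\ln M+C.$

*Proof.* For $k\ge4$ and $a=\lfloor k/4\rfloor$, write $H_k=(BA^{a-1})^2(A^{k-2a}-\Pi)$. Since $\|f\|_{(M)}\le\|f\|_2\le M\|f\|_{(M)}$, the last factor has norm at most $\min\{2,Me^{-\gamma\delta k/2}\}$. Lemma 3 and the inequality $\min\{1,x\}\le x^\theta$ yield
$$\|H_k\|_{(M)}\le\frac{C\ln M}{k^2}\min\{1,M^\theta e^{-\omega k}\}.\tag{6}$$
The definitions give $4\omega\ln M\le\delta\ln(e/\delta)\le1$ and $M^\theta\le\sqrt{e/\delta}$. Split the sum into three ranges.

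- For $k\le4\ln M$, use $e^{\omega k}\le1+2\omega k$, together with $\|H_1\|_{(M)}\le3$ and $\|H_k\|_{(M)}\le\bar c_k$. By Lemma 2, these terms total at most $\kappa\ln\ln M+C$.
- For $4\ln M<k\le1/\omega$, we have $e^{\omega k}\le e$. By (6), these terms total at most $C$.
- For $k>1/\omega$, (6) bounds the total by $CM^\theta\omega\ln M\le C\sqrt\delta\ln(e/\delta)\le C$. ∎

### A.3 Proof of Theorem 2

Set $q=\infty$ if $n\le M$, and $q=M^2$ otherwise. In the second case $\ln d\le M$, so in both cases $d^{1/q}\le e^{1/M}$. Let $D_t=\max_i\|\Delta_i^t\|_{L^q}$, where $L^q$ refers to the underlying probability space.

Let $a$ be a row of $H_k$. The dual of a maximum of two norms is the infimal convolution of their duals. We can therefore write $a=a'+a''$ with
$$\|a'\|_1+M\|a''\|_2\le\|H_k\|_{(M)}.$$
If $n\le M$, we may take $a''=0$, because $\|a''\|_1\le M\|a''\|_2$.

Rio's inequality [16] states that martingale differences $\xi_j$ satisfy $\|\sum_j\xi_j\|_{L^q}^2\le(q-1)\sum_j\|\xi_j\|_{L^q}^2$ for $2\le q<\infty$. By Lemma 1 it applies to the terms $a''_jE^s_{jc}$. Using the triangle inequality for $a'$, we obtain
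$$\Big\|\sum_ja_jE^s_{jc}\Big\|_{L^q}\le\frac b2\,D_s\,\|H_k\|_{(M)}.$$
Taking the maximum over the $d$ coordinates inside the norm costs at most a factor $d^{1/q}$.

Let $r_t$ be a deterministic bound on the absolute entries of $R^t$. Since $L\Delta_i^t\le2\max_c|P^t_{ic}|$, equation (3) gives
$$LD_t\le2r_t+be^{1/M}\sum_{k=1}^t\|H_k\|_{(M)}D_{t-k}.\tag{7}$$
This holds for learning as well as averaging. By Lemma 4, we can choose $C_0$ so that
$$be^{1/M}\sum_ke^{\omega k}\|H_k\|_{(M)}\le L_0-1.\tag{8}$$

In averaging, (4) allows $r_t=Ce^{-\omega t}\|X^0\|_F$. Induction in (7), using (8), gives $D_t\le2r_t$. The error terms in (2) are orthogonal in $L^2$, so (4) yields
$$\mathbb E\Big\|\sum_{k=1}^tBA^{k-1}E^{t-k}\Big\|_F^2\le C\,nd\sum_{k=1}^t\frac{e^{-2\omega k}}{k^2}D_{t-k}^2.\tag{9}$$
The other sum in (2) is $(A^t-\Pi)X^0$, whose norm is at most $e^{-\gamma\delta t}\|X^0\|_F$. This proves the bound. It is summable in $t$, so convergence is almost sure. ∎

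### A.4 Proof of Theorem 3

*Consensus.* Row $i$ of $V^t$ is $-\eta(g_i^t+\phi_i^t)$, where $\phi_i^t$ is a subgradient of $\mu\|\cdot\|_1$ at $z_i^t$. Its entries are bounded by $\eta(G_\infty+\mu)$, and its mean squared norm is at most $\eta^2G_\mu^2$.

For $m=\max\{16,n\}$, the norm $\|\cdot\|_{(m)}$ is the maximum norm. Lemma 3 and the spectral bound give
$$\|BA^{k-1}\|_{\infty\to\infty}\le\min\big\{C\sqrt{\ln m}/k,\ 2\sqrt n\,(1-\gamma\delta)^{k-1}\big\}.$$
Use the first estimate up to $k=\lceil\ln(n/\delta)/(\gamma\delta)\rceil$ and the second beyond it. By (3), we may take
$$r_t=r:=C\eta(G_\infty+\mu)\ln^{3/2}(n/\delta).$$
Since $L\ge2L_0$, (7) and (8) give $D_t\le4r/L$ by induction. The first sum in (2) has root mean square at most $\sqrt n\,\eta G_\mu/(\gamma\delta)$. Together with (9), this proves the consensus bound.

*Stationarity.* The remaining steps are the usual descent arguments; compare [2, 12]. Drop the index $t$, and let bars denote network averages. Put $c^2=\|X-\bar X\|_F^2/n$ and $a=\frac1n\sum_i\nabla F_i(x_i)$. Then
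$$\|a-\nabla F(\bar x)\|\le Kc,\qquad \bar x^+=\bar x-\eta(\bar g+\bar\phi).$$

If $\mu=0$, smoothness and $\eta\le1/K$ give
$$\mathbb EF(\bar x^+)\le\mathbb E\Big[F(\bar x)-\frac\eta2\|\nabla F(\bar x)\|^2+\frac\eta2K^2c^2\Big]+\frac{K\eta^2\sigma^2}{2n}.$$
Summing over $t$ proves the last claim of the theorem.

For general $\mu$, let $\hat x$ attain $\mathcal M(\bar x)$, and put $w=\bar x-\hat x$. Then $\nabla\mathcal M(\bar x)=2Kw=\nabla F(\hat x)+\hat\phi$ for a subgradient $\hat\phi$ at $\hat x$. Testing $\mathcal M(\bar x^+)$ at $\hat x$ gives
$$\mathcal M(\bar x^+)\le\mathcal M(\bar x)-2K\eta\langle w,\bar g+\bar\phi\rangle+K\eta^2\|\bar g+\bar\phi\|^2.$$
Smoothness and monotonicity of the subdifferential give, respectively,
$$\langle w,a-\nabla F(\hat x)\rangle\ge-\tfrac32K\|w\|^2-\tfrac12Kc^2,\qquad \langle w,\phi_i-\hat\phi\rangle\ge-2\mu\sqrt d\,\|\bar x-z_i\|.$$
The average of $\mathbb E\|\bar x-z_i\|$ is at most $\mathbb Ec+\eta G_\mu$. Therefore
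$$\mathbb E\mathcal M(\bar x^+)\le\mathbb E\Big[\mathcal M(\bar x)-\frac\eta4\|\nabla\mathcal M(\bar x)\|^2+K^2\eta c^2+4K\eta\mu\sqrt d\,(c+\eta G_\mu)\Big]+K\eta^2G_\mu^2.$$
Sum over $t$, using $\mathbb Ec^2\le C\eta^2\Xi$, $\mu\sqrt d\le G_\mu\le\sqrt\Xi$ and $\mathcal M(0)-\inf\mathcal M\le\mathcal F_0$. ∎

### A.5 A Criterion for Divergence

**Lemma 5.** *Consider averaging with subtractive dither and $\gamma\in(0,1]$. Suppose that a nonempty set $S$ of nodes, weights $v_j>0$, an integer $h\ge1$, and numbers $\varepsilon\in(0,1)$ and $\chi>1$ satisfy*
$$(1-\varepsilon)\sum_{k=1}^h\chi^{-k}\sum_{j\in S}|H_k(i,j)|\,v_j\ge Lv_i\qquad(i\in S).\tag{10}$$
*Put*
$$\beta=2|S|\exp\big(-\lfloor d/2\rfloor(\varepsilon/4)^{|S|h}\big),\qquad a=\ln(2|S|\chi L)+2.$$
*If $a\sqrt\beta<\ln\chi$, then averaging diverges.*

*Proof.* Let $\mathcal P_t$ be the $\sigma$-field generated by the dithers of rounds before $t$. It determines $P^t$ and $\Delta^t$.

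*Step 1: some coordinates have aligned errors.* For $t\ge h$, let $\Omega_t$ be the event that
$$L\Delta_i^t\ge(1-\varepsilon)\sum_{k=1}^h\sum_{j\in S}|H_k(i,j)|\,\Delta_j^{t-k}\quad\text{for all }i\in S.\tag{11}$$
We claim that $\Pr(\Omega_t^c\mid\mathcal P_{t-h})\le\beta$.

Fix $i\in S$. The part of $P^t_{ic}$ in (3) that comes from $R^t$ and from lags $k>h$ is $\mathcal P_{t-h}$-measurable. Sort the coordinates by this part. Call the largest $\lfloor d/2\rfloor$ *upper* and the smallest $\lfloor d/2\rfloor$ *lower*. With the convention $\operatorname{sign}0=1$, an upper coordinate $c$ *survives* round $t-k$ if
$$\operatorname{sign}(H_k(i,j))\,U_{jc}^{t-k}\ge\frac{1-\varepsilon}2\ \ \text{for all }j\in S,\qquad\text{and}\qquad\sum_{j\notin S}H_k(i,j)E_{jc}^{t-k}\ge0.$$
Given $\mathcal P_{t-k}$, these events are independent across coordinates. The last sum is symmetric and independent of the variables indexed by $S$. So each event has probability at least $\frac12(\varepsilon/2)^{|S|}\ge\pi_0:=(\varepsilon/4)^{|S|}$.

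If $N$ coordinates have survived so far and $N'$ of them survive this round, then
$$\mathbb E[(1-x)^{N'}\mid\mathcal P_{t-k}]\le(1-x\pi_0)^N\qquad(0\le x\le1).$$
Iterate this bound backwards over the $h$ rounds, starting from $x=1$. The probability that no upper coordinate survives all of them is at most $(1-\pi_0^h)^{\lfloor d/2\rfloor}$.

The same holds for lower coordinates, with $U$ replaced by $-U$. The range $L\Delta_i^t$ is at least the difference between the residuals of an upper and a lower survivor. That difference is at least the right side of (11). A union bound proves the claim.

*Step 2: the spacing rarely collapses.* Suppose $\Delta_i^{t-1}>0$. Condition on $\mathcal P_{t-1}$ and on all of $U^{t-1}$ except $U^{t-1}_{i1}$. Since $|H_1(i,i)|\ge1$, the difference $P^t_{i1}-P^t_{i2}$ is uniform on an interval of length at least $\Delta_i^{t-1}$. Also $L\Delta_i^t\ge|P^t_{i1}-P^t_{i2}|$. The initial spacings are positive, so all spacings stay positive almost surely.

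Put $\varrho_t=\min_{i\in S}\Delta_i^t/(\chi\Delta_i^{t-1})$. The same observation gives
$$\Pr(\varrho_t\le e^{-x}\mid\mathcal P_{t-1})\le2|S|\chi Le^{-x}.$$
Hence $\ln_+(1/\varrho_t)$ has conditional second moment at most $a^2$. Define $\xi_t=\mathbf 1_{\Omega_t^c}\ln_+(1/\varrho_t)$, which is $\mathcal P_t$-measurable. By Cauchy–Schwarz, $\mathbb E[\xi_t\mid\mathcal P_{t-h}]\le a\sqrt\beta$.

Along each residue class modulo $h$, the variables $\xi_t-\mathbb E[\xi_t\mid\mathcal P_{t-h}]$ are martingale differences bounded in $L^2$. The martingale strong law gives
$$\limsup_{T\to\infty}\frac1T\sum_{t=h}^T\xi_t\le a\sqrt\beta\quad\text{almost surely}.$$

*Step 3: the spacing grows.* Let $w_t=\min_{i\in S}\chi^{-t}\Delta_i^t/v_i$ and $m_t=\min\{w_t,\dots,w_{t-h+1}\}$. On $\Omega_t$, (10) and (11) give $w_t\ge m_{t-1}$. In all cases, $w_t\ge\varrho_tm_{t-1}$. Since $m_t\ge\min\{w_t,m_{t-1}\}$, it follows that $\ln m_t\ge\ln m_{t-1}-\xi_t$. Thus, for $i\in S$,
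$$\liminf_{t\to\infty}\frac1t\ln\Delta_i^t\ge\ln\chi-a\sqrt\beta>0\quad\text{almost surely}.$$

*Step 4: the disagreement grows.* Fix $i\in S$. Assumption 1 implies $B_{ii}\ne0$. Condition on $\mathcal P_t$ and on all of $U^t$ except $U_{i1}^t$. Entry $(i,1)$ of $X^{t+1}-\bar X^0$ is then uniform on an interval of length $|B_{ii}|\Delta_i^t$. Its magnitude is below $|B_{ii}|\Delta_i^t/t^2$ with probability at most $2/t^2$. The Borel–Cantelli lemma and Step 3 finish the proof. ∎

### A.6 Proof of Theorem 1

The series $\sum_k|H_k|$ converges geometrically. Its sum is irreducible because $|H_1|$ is, so it has a positive eigenvector $v$ with eigenvalue $\Lambda$.

(i) Choose $\rho\in(1-\gamma\delta,1)$ close enough to $1$ that $b\sum_k\rho^{-k}|H_k|v\le L'v$ entrywise for some $L'<L$. By (3), there is a number $a$, independent of $t$ and of the dither, with
$$L\Delta^t\le a\rho^tv+b\sum_{k=1}^t|H_k|\Delta^{t-k}.$$
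Induction gives $\Delta^t\le a\rho^tv/(L-L')$. Exponential convergence follows from (2).

(ii) Take $S$ to be all nodes. Since $L<\Lambda$, condition (10) holds for large $h$, small $\varepsilon$, and $\chi$ close to $1$. These choices do not depend on $d$, and $\beta\to0$ as $d\to\infty$. Lemma 5 applies. ∎

### A.7 Proof of Theorem 4

By increasing $C_1$, we may assume that $M$ exceeds any given constant, since otherwise no $L$ is admissible. In particular, $n\ge M$ and $d\ge e^M$.

Erdős and Sachs [17] proved that, for all integers $D,g\ge3$, there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices. Take
$$h=\Big\lfloor\frac{\ln M}{20\ln\ln M}\Big\rfloor,\qquad D=h^2,\qquad g=2h+1.$$
For large $M$, the vertex set $S$ has $|S|\le4h^{4h+2}\le M^{1/4}$. Let $W_0$ be the simple random walk matrix of this graph. We first compute the $H_k$ from $W_0$.

Fix $i\in S$ and $2\le k\le h$. Let $f(y)=\operatorname{sign}c_k(\operatorname{dist}(i,y))$ when the distance is at most $k$, and $f(y)=0$ otherwise. A walk of $j\le k$ steps from $i$ backtracks with probability at most $h/D=1/h$. If it does not backtrack, the girth condition places its endpoint at distance exactly $j$. Hence
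$$\sum_y|H_k(i,y)|\ge\sum_jc_k(j)(W_0^jf)_i\ge(1-2/h)\,\bar c_k.$$
By Lemma 2, every row sum of $\sum_{k\le h}|H_k|$ is at least
$$\kappa\ln h-C\ge\kappa(\ln\ln M-\ln\ln\ln M)-C\ge L+2,$$
provided $C_1$ is large enough.

Now extend the graph to $n$ nodes by setting $W=(1-\alpha)(W_0\oplus I)+\alpha\Pi$. For $\alpha\in(0,1)$, this matrix satisfies Assumption 1. By continuity, for small $\alpha$ its matrices $H_k$ satisfy
$$\sum_{k\le h}\sum_{j\in S}|H_k(i,j)|\ge L+1\qquad(i\in S).$$

Apply Lemma 5 with $v=\mathbf 1$, $\varepsilon=1/M$ and $\chi=e^{1/(Mh)}$. For large $M$, condition (10) holds because
$$(1-\varepsilon)\chi^{-h}(L+1)\ge(1-2/M)(L+1)\ge L.$$
Moreover, $(\varepsilon/4)^{|S|h}\ge e^{-M/2}$, so $\beta\le2M\exp(-e^{M/2}/3)$. Since $a=O(\ln M)$, we obtain $a\sqrt\beta<1/(Mh)=\ln\chi$. Averaging therefore diverges. ∎
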